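# Sharp Binomial Comparison for Dependent Samples, with Applications to PAC-Bayesian Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast-rate PAC-Bayesian bounds for meta-learning rest on a comparison lemma: under every convex function, an average of $K$ independent $[0,1]$-valued losses is dominated by an average of $K$ i.i.d. coins. When the losses have a dependence graph with fractional chromatic number $\chi^*$, the known bounds behave as if there were $N=K/\chi^*$ independent losses. We ask whether the lemma itself holds with $N$ coins. It does not: the right number is $\frac34N-O(1)$, and three tasks with coupled samples show that $\frac34N$ is too many. The Poisson form of the lemma holds with exactly $\frac34N$, and this constant is again optimal. For monotone convex functions, all $\lfloor N\rfloor$ coins can be kept if the binomial count is shifted by two. For integer $N$, this locates the worst-case quantiles of a graph-dependent average to within $2/N$, whereas Chernoff bounds overshoot by order $N^{-1/2}$. We apply these comparisons to PAC-Bayesian meta-learning with dependent tasks and samples.

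## 1. Introduction

A meta-learner uses a collection of observed tasks to prepare for a new one (Baxter, 2000). In the PAC-Bayesian treatment of this problem, it learns a distribution over priors, and its risk on new tasks is bounded by its training error plus divergence terms (Pentina & Lampert, 2014; Amit & Meir, 2018).

Guan & Lu (2022) obtained fast rates for such bounds with two tools. The first is a lemma of Hoeffding (1956) and Berend & Tassa (2010), which replaces $K$ independent losses with different distributions by $K$ identical coins. The second is the fractional chromatic number $\chi^*$ of a dependence graph (Janson, 2004), which turns the sample size $K$ in their kl-bound into $N=K/\chi^*$.

Their proof applies the lemma inside each color class and then recombines the classes by a calculation specific to the kl-bound. This suggests a more basic question. *Is a dependent sample, as a whole, dominated by $N$ identical coins? If not, how many coins is it worth?* An answer transfers every bound proved through the lemma, whatever convex function it uses.

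Variances and exponential moments both suggest that the answer is $N$. We show that it is $\frac34N$, up to an additive constant. The loss occurs when errors are rare, which is the regime of fast rates. Tasks that almost never err can place their errors exactly when the other tasks make two. This moves the upper tail of the average while hardly changing its mean.

The paper makes four contributions.

(1) We prove the binomial comparison for every dependence graph with $\frac34N-O(1)$ coins, and we show that it fails with $\frac34N$ coins (Theorem 1).

(2) We prove a Poisson comparison with the optimal constant $\frac34$ and no remainder (Theorem 2).

(3) We show that a shift by two errors can replace the loss of a quarter of the sample (Theorem 3). The worst-case quantiles of a dependent average are therefore binomial expected shortfalls, up to two errors (Corollary 1).

(4) We derive PAC-Bayesian bounds for general convex comparison functions, and a Catoni-bound for dependent meta-learning (Theorems 4-5).

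## 2. Related Work

**Convex Comparison.** Hoeffding (1956) proved that equal success probabilities maximize the expectation of a convex function of the number of successes. Berend & Tassa (2010) give the version for $[0,1]$-valued variables. Related comparisons hold under negative association (Shao, 2000) and for martingales (Bentkus, 2004), where they yield tail bounds sharper than Chernoff's. If all color classes have the same size and mean, as for U-statistics, the averaging argument of Hoeffding (1963) gives the comparison with $N$ coins. We know of no such comparison for general dependence graphs.

**Graph-Dependent Data.** Janson (2004) combined fractional covers with Hölder's inequality to control exponential moments. Later concentration results also work through exponential moments (Pelekis et al., 2015; Shao & Wu, 2025); see the survey of Zhang & Amini (2022). Chromatic PAC-Bayesian bounds are due to Ralaivola et al. (2010). We borrow two ideas from the study of sums with given marginals. The comonotone coupling is the worst one for convex functions (Meilijson & Nádas, 1979), and worst-case quantiles of long sums approach expected shortfalls (Puccetti & Rüschendorf, 2014). Our problem differs in that the marginals of the color classes are also free.

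**PAC-Bayesian Meta-Learning Theory.** Pentina & Lampert (2015) allowed dependent tasks. Guan & Lu (2022) also allowed dependent samples in their kl-bound, and left the extension of their Catoni-bound open. Zakerinia & Lampert (2025) obtained fast rates for independent tasks of unequal sizes.

*Table 1.* Comparisons for $K$ variables in $[0,1]$, where $N=K/\chi^*$.

| Result | Dependence | Scope | Effective sample size |
|---|---|---|---|
| Hoeffding (1956); Berend & Tassa (2010) | none | all convex functions | $K$ |
| Hoeffding (1963) | classes of equal size and mean | all convex functions | $N$ |
| Janson (2004) | any graph | exponentials | $N$ |
| Ralaivola et al. (2010); Guan & Lu (2022) | any graph | the kl-bound | $N$ |
| Theorem 1 | any graph | all convex functions | $\frac34N-O(1)$, optimal |
| Theorem 3 | any graph | monotone convex functions | $\lfloor N\rfloor$, shifted by two errors |

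## 3. Preliminary

We write $x_+=\max\{x,0\}$, $\Phi$ for the standard normal distribution function, $\mathrm{kl}$ for the binary relative entropy and $\mathcal K$ for the KL-divergence. The variable $\Pi_\nu$ is Poisson with mean $\nu$. For $u\in(0,1)$, the *expected shortfall* of $X$ is the mean of its top $u$-fraction:
$$\mathrm{ES}_u(X)=\frac1u\int_{1-u}^1F_X^{-1}(w)\,\mathrm dw.$$
All maps are assumed measurable.

### 3.1. Binomial Comparison for Independent Samples

Let $\xi_1,\dots,\xi_K$ take values in $[0,1]$. Put $r=\frac1K\sum_k\xi_k$ and $p=\mathbf Er$. Let $B_M$ be binomial with $M$ trials and success probability $p$.

**Lemma 1** (Hoeffding, 1956; Berend & Tassa, 2010). *If the $\xi_k$ are independent, then $\mathbf Eg(r)\le\mathbf Eg(B_K/K)$ for every convex $g$.*

### 3.2. Dependence Graphs

**Definition 1.** A graph on $\{1,\dots,K\}$ is a *dependence graph* of $K$ random variables if every independent set of vertices indexes mutually independent variables.

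Guan & Lu (2022) phrase their definition through pairs, but their proof uses this property. Janson's definition implies it.

**Definition 2.** An *exact fractional cover* is a family of nonempty independent sets $I_l$ with weights $w_l>0$ such that the sets containing each vertex have total weight one. The *fractional chromatic number* $\chi^*$ is the least possible value of $\sum_lw_l$.

From now on the $\xi_k$ have a dependence graph, and $N=K/\chi^*$. Fix an optimal cover and put
$$\alpha_l=w_l/\chi^*,\qquad K_l=|I_l|,\qquad T_l=\sum_{k\in I_l}\xi_k,\qquad \nu_l=\mathbf ET_l,\qquad p_l=\nu_l/K_l.$$
Then $\sum_l\alpha_l=1$ and
$$T:=Nr=\sum_l\alpha_lT_l,\qquad\sum_l\alpha_lK_l=N,\qquad\sum_l\alpha_l\nu_l=Np.\tag{1}$$

### 3.3. PAC-Bayesian Meta-Learning

We follow the notation of Guan & Lu (2022). There are $n$ tasks $D_i$ from an environment $\tau$, with datasets $S_i=\{z_{ij}\}_{j=1}^m$ and a $[0,1]$-valued loss. A base learner maps a dataset and a prior $P$ to a posterior $Q(S,P)$, and $Q_i=Q(S_i,P)$. The expected and empirical errors of a posterior are $er(Q,D)$ and $\widehat{er}(Q,S)$. The hyper-prior is $\mathcal P$. A hyper-posterior $\mathcal Q$ has transfer risk and empirical multi-task risk
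$$er(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\mathbf E_{D\sim\tau}\mathbf E_{S\sim D^m}\,er(Q(S,P),D),\qquad\widehat{er}(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\frac1n\sum_i\widehat{er}(Q_i,S_i).$$

## 4. Theoretical Results

The upper bounds below are proved in the Appendix, and the converses in Section 5.

### 4.1. Convex Comparison for Dependent Samples

Our main result answers the question of the introduction.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every integer $1\le M\le\frac34N-c_0$ and every convex $g$,*
$$\mathbf Eg(r)\le\mathbf Eg(B_M/M).\tag{2}$$
*Conversely, for all integers $N\ge2$ and $M\ge\frac34N$, inequality (2) fails for some convex $g$ and some sample with $\chi^*=3$ and $K=3N$.*

The constant is determined by samples with rare errors. There the binomial becomes Poisson, and the comparison holds without a remainder.

**Theorem 2.** *Let $\lambda=\frac34N$. For every convex $g$ on $[0,\infty)$,*
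$$\mathbf Eg(r)\le\mathbf Eg(\Pi_{\lambda p}/\lambda).$$
*The statement is false if $\frac34$ is replaced by any larger constant.*

**Proof Sketch.** It suffices to bound $\mathbf E(T-s)_+$ at $s=\frac43t$ for integers $t\ge1$. We distribute the threshold $s$ among the color classes. Passing from Poisson counts to Gamma waiting times turns the problem into a lower bound on a convex envelope. We prove that integrated Gamma quantiles are convex in the shape parameter. This would give the comparison without loss if counts could take real values. A second convexity property shows that each linear piece of the envelope joins two neighboring unit intervals. All pieces but the first are handled by log-concavity. The first reduces to an elementary inequality that is tight for rare errors. ∎

### 4.2. Keeping the Full Effective Sample Size

The obstruction in Theorem 1 comes from the integrality of error counts, and a bounded shift removes it.

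**Theorem 3.** *Let $1\le M\le N$ be an integer and let $g:\mathbb R\to\mathbb R$ be convex. Then*
$$\mathbf Eg(r)\le\mathbf Eg\Big(\frac{B_M+2}M\Big)\quad\text{if $g$ is nondecreasing},$$
$$\mathbf Eg(r)\le\mathbf Eg\Big(\frac{B_M-2}M\Big)\quad\text{if $g$ is nonincreasing}.$$
*The shift $2$ cannot be replaced by any constant smaller than $1$.*

**Corollary 1.** *For every $\delta\in(0,1)$ and every integer $1\le M\le N$, with probability at least $1-\delta$,*
$$r\le\frac{\mathrm{ES}_\delta(B_M)+2}M.$$
*Conversely, for every $M$, $p$, $\delta$ and every $x<\mathrm{ES}_\delta(B_M)/M$, some sample with $N=M$ and mean $p$ has $\mathbf P(r>x)>\delta$.*

Applying the corollary to $1-\xi_k$ gives the lower tail.

For fixed $p\in(0,1)$ and large $N$, the central limit theorem shows that the worst-case deviation is $\Phi'(z_\delta)/\delta+o(1)$ units of $\sqrt{p(1-p)/N}$, where $z_\delta=\Phi^{-1}(1-\delta)$. The Chernoff method gives $\sqrt{2\ln(1/\delta)}$ units. At $\delta=0.05$ these numbers are $2.06$ and $2.45$. The same accuracy is therefore certified with asymptotically 29% fewer samples, and no bound depending only on $N$ and $p$ does better.

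### 4.3. PAC-Bayesian Bounds for Meta-Learning with Dependent Samples

Let observations $\zeta_1,\dots,\zeta_K$ have a dependence graph, and let $g_k(f,\zeta_k)\in[0,1]$ for $f\in\mathcal F$. Put $r(f)=\frac1K\sum_kg_k(f,\zeta_k)$ and $R(f)=\mathbf Er(f)$. Write $\rho(r)$ and $\rho(R)$ for their averages under a distribution $\rho$ on $\mathcal F$.

The general PAC-Bayesian argument (Germain et al., 2009) uses Markov's inequality, which produces a term $\mathbf EX/\delta$ with $X\ge0$. Convex comparison lets us use the smaller quantity $\mathrm{ES}_\delta(X)$.

**Theorem 4.** *Fix a prior $\pi$ and an integer $1\le M\le N$. Let $\mathcal D:\mathbb R\times[0,1]\to\mathbb R$ be convex and nonincreasing in its first argument. With probability at least $1-\delta$, for all $\rho$,*
$$\mathcal D(\rho(r),\rho(R))\le\mathcal K(\rho,\pi)+\ln\sup_{p\in[0,1]}\mathrm{ES}_\delta\Big(\mathrm e^{\mathcal D((B_M-2)/M,\;p)}\Big).$$
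*If $M\le\frac34N-c_0$, both the monotonicity assumption and the shift can be dropped.*

Theorem 1 likewise transfers bounds based on other divergences, such as the Rényi bounds of Bégin et al. (2016). For Catoni's function (Catoni, 2007) with parameter $C>1$, define
$$\Psi_M(C,\delta)=\min\Big\{\ln\frac1\delta,\ \ 2\ln C+\ln\sup_p\mathrm{ES}_\delta\Big(\frac{C^{-B_M}}{\mathbf EC^{-B_M}}\Big)\Big\}.$$

**Theorem 5.** *Suppose that each pair $(D_i,S_i)$ is distributed as a fresh task and its dataset, and that these pairs have a dependence graph with fractional chromatic number $\chi_1$. Suppose that, given all the tasks, the $z_{ij}$ have laws $D_i$ and a fixed dependence graph with fractional chromatic number $\chi_2$. Fix $C_1,C_2>1$ and put*
$$M_1=\lfloor n/\chi_1\rfloor,\qquad M_2=\lfloor nm/\chi_2\rfloor,\qquad a_i=\frac{C_i\ln C_i}{C_i-1},\qquad\Psi_i=\Psi_{M_i}(C_i,\delta/2).$$
*With probability at least $1-\delta$, for all $\mathcal Q$,*
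$$er(\mathcal Q)\le a_1a_2\,\widehat{er}(\mathcal Q)+\frac{C_1}{C_1-1}\cdot\frac{\mathcal K(\mathcal Q,\mathcal P)+\Psi_1}{M_1}+\frac{a_1C_2}{C_2-1}\cdot\frac{\mathcal K(\mathcal Q,\mathcal P)+\mathbf E_{P\sim\mathcal Q}\sum_i\mathcal K(Q_i,P)+\Psi_2}{M_2}.$$

The environment-level graph is placed on the pairs because $er(Q_i,D_i)$ depends on $S_i$ as well as on $D_i$.

The first entry of $\Psi_M$ needs only Janson's Hölder argument. The second comes from Theorem 3. If $\ln C=a/\sqrt M$, the ratio $C^{-B_M}/\mathbf EC^{-B_M}$ is asymptotically log-normal with parameter $a\sqrt{p(1-p)}$. The second entry then tends to $\ln(\Phi(a/2-z_\delta)/\delta)$, which is smaller than $\ln(1/\delta)$. This gain affects only the confidence term, so it matters most when the divergences are small.

## 5. Extremal Examples

We use the setting of Example 1 of Guan & Lu (2022). There are $n$ tasks with $m$ binary losses each. The losses are i.i.d. within a task and coupled across tasks. The complete $n$-partite graph is a dependence graph, also in Janson's sense, so $\chi^*=n$ and $N=m$. We specify only the error counts. Given the counts, the errors are placed uniformly within each task.

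### 5.1. Coordinated Rare Errors

Fix an integer $1\le t<m$ and a fraction $x\in(0,1)$ with $xn$ an integer. Give $xn$ tasks the error rate $\epsilon$ and the others the rate $\epsilon^{1+1/(2t)}$. Generate all counts as quantiles of one uniform variable, and let $\epsilon\to0$. Then $p\sim x\epsilon$.

The first group reaches $t+1$ errors with probability $\sim\binom m{t+1}\epsilon^{t+1}$. The second group reaches $t$ errors with a larger probability, of order $\epsilon^{t+1/2}$. The first event is therefore contained in the second, and
$$\mathbf P\Big(r\ge\frac{t+x}m\Big)\ge(1+o(1))\binom m{t+1}\epsilon^{t+1}.\tag{3}$$
On the other side, $\mathbf E(B_M-t)_+\sim\binom M{t+1}(x\epsilon)^{t+1}$ for $M>t$.

**Converse in Theorem 1.** Take $n=3$, $x=\frac23$, $t=1$ and $g(y)=(y-1/M)_+$. By (3), inequality (2) requires
$$\tfrac49(M-1)-(m-1)\Big(\frac53-\frac mM\Big)\ge0.$$
The left side is convex in $M$. It equals $-\frac19$ at $M=\frac34m$ and $-\frac29(m-1)$ at $M=m$. So (2) fails on this whole interval. It also fails for $M>m$, because $\mathbf Eg(B_M/M)$ is nonincreasing in $M$ for each fixed convex $g$. ∎

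**Converse in Theorem 2.** Use the same sample with $\lambda=cm$ and $g(y)=(y-1/\lambda)_+$. The comparison requires $(m-1)(\frac53-\frac1c)\le\frac49cm$. As $m\to\infty$ this becomes $(c-\frac34)(c-3)\ge0$, which excludes $\frac34<c\le1$. The variance of a single rare coin excludes $c>1$. ∎

**Converse in Theorem 3.** Suppose a shift $c\in[0,1)$ were enough. Take $M=m$, a rational $x\in(c,1)$ and $g(y)=(my-t-c)_+$. Then (3) requires $x-c\le x^{t+1}$, which is false for large $t$. ∎

### 5.2. A Common Bad Event

**Converse in Corollary 1.** Let $m=M$, and choose $u\in(\delta,1)$ with $\mathrm{ES}_u(B_M)>Mx$. With probability $u$, draw all $n$ counts independently from the top $u$-fraction of the law of $B_M$. Otherwise, draw them from the remaining part of that law. Each count has the law of $B_M$. On the first event, $r$ tends to $\mathrm{ES}_u(B_M)/M$ as $n\to\infty$. Hence $\mathbf P(r>x)>\delta$ for large $n$. ∎

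## 6. Conclusions

A graph-dependent sample is worth $K/\chi^*$ coins for exponential moments. For all convex functions at once, it is worth three quarters of that number in the worst case. A shift by two errors restores the full sample size for monotone convex functions and gives nearly exact worst-case quantiles. Two constants remain undetermined: we have not computed $c_0$ in Theorem 1, and the best shift in Theorem 3 lies between $1$ and $2$.

# APPENDIX

## A. Auxiliary Results

The comparisons are trivial when $p\in\{0,1\}$, so we assume $0<p<1$. Write $X\preceq Y$ if $\mathbf Eg(X)\le\mathbf Eg(Y)$ for all convex $g$.

**Lemma 2** (Shaked & Shanthikumar, 2007, Sections 3.A and 4.A). *For integrable $X,Y$, the following are equivalent:*

- *$\mathbf Eg(X)\le\mathbf Eg(Y)$ for all nondecreasing convex $g$;*
- *$\mathbf E(X-s)_+\le\mathbf E(Y-s)_+$ for all real $s$;*
- *$\mathrm{ES}_u(X)\le\mathrm{ES}_u(Y)$ for all $u\in(0,1)$.*

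*If $\mathbf EX=\mathbf EY$, they are also equivalent to $X\preceq Y$.*

We use three more standard facts.

- Expected shortfall is convex in $X$, because $\mathrm{ES}_u(X)=\max\{\mathbf EXY:0\le Y\le1/u,\ \mathbf EY=1\}$. Also $\mathbf P(X>\mathrm{ES}_u(X))\le u$.
- If $M\le M'$, then $B_{M'}/M'\preceq B_M/M$, by averaging over subsets of $M$ coins.
- We have $T_l\preceq\Pi_{\nu_l}$, by padding the class with zeros in Lemma 1 and passing to the limit.

For the binomial law with $L$ trials and success probability $p$, let $B_{L,p}(z)$ be its $\Phi(z)$-quantile. Put $y_p(c)=\max\{y\in[0,1]:\mathrm{kl}(y,p)\le c\}$.

**Lemma 3.** *For $z\ge0$,*
$$\big|B_{L,p}(z)-L\,y_p(z^2/2L)\big|\le1.$$
*Moreover, $B_{L,p}(z)\ge k$ for every integer $0\le k\le L$ with $z^2/2>L\,\mathrm{kl}(k/L,p)$.*

**Proof.** For $x\in[0,L]$, let $z_x=\mathrm{sgn}(x-Lp)\sqrt{2L\,\mathrm{kl}(x/L,p)}$. This is strictly increasing in $x$. Zubkov & Serov (2013) prove that a binomial variable $B$ with these parameters satisfies
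$$\mathbf P(B<k)\le\Phi(z_k)\le\mathbf P(B\le k),\qquad k=1,\dots,L-1.$$
The same holds for $k=0$ and $k=L$, because $\Phi(-|z|)\le\mathrm e^{-z^2/2}$. Thus $z>z_k$ implies $B_{L,p}(z)\ge k$, and $z\le z_k$ implies $B_{L,p}(z)\le k$. The second claim follows.

Now let $x=L\,y_p(z^2/2L)$ and $k=\lceil x\rceil$. We have $z\ge z_x>z_{k-1}$. Also, either $z=z_x\le z_k$ or $k=L$. Hence $B_{L,p}(z)\in\{k-1,k\}$. ∎

The first claim also holds trivially for success probabilities $0$ and $1$.

## B. Proof of the Poisson Comparison

### B.1. Two Convexity Properties of the Gamma Family

Let $G_a$ be Gamma with shape $a>0$ and scale one. Write $f_a$, $F_a$ and $q_a$ for its density, distribution function and quantile function. Set $G_0=0$, so that $F_0=1$ on $[0,\infty)$. Define
$$\psi_a(\nu)=\mathbf E(\nu-G_a)_+,\qquad\Lambda_a(v)=\int_0^vq_a(w)\,\mathrm dw.$$
These functions are conjugate: $v\nu\le\psi_a(\nu)+\Lambda_a(v)$, with equality exactly when $v=F_a(\nu)$.

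For integer $j$, we have $F_j(\nu)=\mathbf P(\Pi_\nu\ge j)$. Integrating in $\nu$ gives $\psi_j(\nu)=\mathbf E(\Pi_\nu-j)_+$. Consequently,
$$\psi_{j-1}-\psi_j=F_j,\qquad F_{j-1}-F_j=f_j\qquad(j\ge1).\tag{4}$$

The next lemma is related to the convexity of the Gamma median (Berg & Pedersen, 2008), but does not use it.

**Lemma 4.** *Let $0<u\le v<1$.*

*(i) The function $a\mapsto\Lambda_a(u)$ is convex on $(0,\infty)$.*

*(ii) The function $a\mapsto\Lambda_a(u)+(v-u)q_a(u)$ is convex on $[1,\infty)$.*

**Proof.** The function $E_1(x)=\int_x^\infty y^{-1}\mathrm e^{-y}\,\mathrm dy$ has Laplace transform $\theta^{-1}\ln(1+\theta)$. The transforms of $F_a$ and $\psi_a$ are $\theta^{-1}(1+\theta)^{-a}$ and $\theta^{-2}(1+\theta)^{-a}$. With $h_1=f_a*E_1$ and $h_2=h_1*E_1$, differentiation in $a$ gives
$$\partial_aF_a=-h_1,\qquad\partial_a^2\psi_a=h_2.$$
Now differentiate $F_a(q_a)=u$ and $\Lambda_a(u)=uq_a-\psi_a(q_a)$. We get $\partial_aq_a=(h_1/f_a)(q_a)$ and $\partial_a\Lambda_a=-(\partial_a\psi_a)(q_a)$. Therefore
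$$A(u):=\partial_a^2\Lambda_a(u)=(f_aJ)(q_a(u)),\qquad J=\Big(\frac{h_1}{f_a}\Big)^2-\frac{h_2}{f_a}.$$

The function $\kappa(y)=y\mathrm e^yE_1(y)=\int_0^\infty\frac y{y+z}\mathrm e^{-z}\,\mathrm dz$ is positive and increasing. Hence
$$\frac{h_1(x)}{f_a(x)}=\int_0^1(1-w)^{a-1}\frac{\kappa(wx)}w\,\mathrm dw$$
is increasing in $x$. It follows that
$$h_2(x)=(h_1*E_1)(x)\le\frac{h_1(x)}{f_a(x)}\,(f_a*E_1)(x)=\frac{h_1(x)^2}{f_a(x)}.$$
Thus $J\ge0$, which proves (i).

For (ii), the same substitution gives
$$J(x)=\int_0^1\!\!\int_0^1\Big[\big((1-w)(1-w')\big)^{a-1}-(1-w-w')^{a-1}\mathbf 1_{w+w'<1}\Big]\frac{\kappa(wx)\kappa(w'x)}{ww'}\,\mathrm dw\,\mathrm dw'.$$
For $a\ge1$ the bracket is nonnegative, so $J$ is nondecreasing. The hazard rate $f_a/(1-F_a)$ is also nondecreasing, since $f_a$ is log-concave. Hence $A(u)/(1-u)$ is nondecreasing, which means $A+(1-u)A'\ge0$. Together with $A\ge0$, this gives $A+(v-u)A'\ge0$. Since $q_a=\partial_u\Lambda_a$, this expression is the second derivative in $a$ of the function in (ii). ∎

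### B.2. Distributing the Threshold

For $s=j+\theta$, with $j\ge0$ an integer and $\theta\in[0,1]$, let $W_s$ equal $G_j$ with probability $1-\theta$ and $G_{j+1}$ with probability $\theta$. Then $\mathbf EW_s=s$. By linear interpolation between integers, $\mathbf E(\Pi_\nu-s)_+=\mathbf E(\nu-W_s)_+$.

For $v\in(0,1)$, define
$$L_v(s)=\max_{\nu\ge0}\{v\nu-\mathbf E(\nu-W_s)_+\}.$$
This is the integral of the quantile function of $W_s$ over $(0,v)$. A point $\nu>0$ attains the maximum exactly when $\mathbf P(W_s\le\nu)=v$. The function $L_v$ is continuous and nondecreasing, and it vanishes exactly on $[0,1-v]$. Let $\bar L_v$ be its greatest convex minorant on $[0,\infty)$.

**Lemma 5.** *For every $s>0$, there is $v\in(0,1)$ such that $\mathbf E(T-s)_+\le vNp-\bar L_v(s)$.*

**Proof.** If $\nu_l>0$, the function $s'\mapsto\mathbf P(W_{s'}\le\nu_l)$ decreases strictly and continuously from one to zero. Let $s_l(v)$ be the point where it equals $v$. If $\nu_l=0$, put $s_l(v)=0$. By continuity, some $v\in(0,1)$ satisfies $\sum_l\alpha_ls_l(v)=s$. Then (1) gives
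$$\mathbf E(T-s)_+\le\sum_l\alpha_l\mathbf E(\Pi_{\nu_l}-s_l)_+=\sum_l\alpha_l\big(v\nu_l-L_v(s_l)\big)\le vNp-\bar L_v(s).\qquad∎$$

**Lemma 6.** *Let $\mathcal G=[1,\frac43]\cup[2,\frac83]\cup[3,\infty)$. For $s\in\mathcal G$, we have $L_v(s)\ge\frac43\Lambda_{3s/4}(v)$.*

**Proof.** Put $j=\lfloor s\rfloor$ and $\theta=s-j$. Membership in $\mathcal G$ gives $j\ge\frac34s$. The density of $W_s$ divided by that of $\frac43G_{3s/4}$ is proportional to
$$x^{\,j-3s/4}\,(1-\theta+\theta x/j)\,\mathrm e^{-x/4}.$$
This function is log-concave and tends to zero at infinity. So the first density exceeds the second exactly on a bounded interval.

Given a convex function, subtract its secant line over that interval. The result is nonpositive inside the interval and nonnegative outside. Both laws have mean $s$, so $W_s\preceq\frac43G_{3s/4}$; this is the criterion of Whitt (1985). Apply the comparison to $x\mapsto(\nu-x)_+$ and take conjugates. ∎

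### B.3. The Convex Envelope

**Proposition 1.** *For every $v\in(0,1)$ and every integer $t\ge1$, we have $\bar L_v(\frac43t)\ge\frac43\Lambda_t(v)$.*

**Proof.** Put $s^*=\frac43t$, which belongs to $\mathcal G$. Let $s\mapsto us+b$ be a supporting line of $\bar L_v$ at $s^*$. Call $s$ a *contact point* if $L_v(s)=us+b$.

*Step 1: the slope lies in $(0,v)$.* By the central limit theorem, $L_v(j)-vj\to-\infty$ along the integers, so $u<v$. By the law of large numbers, $L_v(s)/s\to v$. Thus $L_v(s)-us$ grows linearly, and the contact set is compact. Its convex hull contains $s^*$. Otherwise a small perturbation of the line would remain below $L_v$ and be higher at $s^*$. If $u\le0$, all contact points would lie in $[0,1-v]$, which is impossible. So $0<u<v$.

*Step 2: the contact points.* For integers $j\ge1$, write $q_j=q_j(u)$ and set
$$b_j=vq_j-\psi_j(q_j)-uj=\Lambda_j(u)+(v-u)q_j-uj,\qquad\sigma_j=j-\frac{v-u}{f_j(q_j)}.$$
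For $s\in[j-1,j]$, identity (4) gives
$$\mathbf E(q_j-W_s)_+=\psi_j(q_j)+(j-s)u,\qquad\mathbf P(W_s\le q_j)=u+(j-s)f_j(q_j).$$
Taking $\nu=q_j$ in the definition of $L_v$ shows that $L_v(s)\ge us+b_j$ on $[j-1,j]$, with equality if and only if $s=\sigma_j$. Identity (4) also gives
$$b_{j+1}-b_j=\int_{q_j}^{q_{j+1}}(v-F_j(x))\,\mathrm dx.\tag{5}$$

The sequence $b_j$ is asymptotic to $(v-u)j$, and it is convex by Lemma 4(ii). So its minimizers form a finite interval of integers. Every minimizer $j$ satisfies $v\le F_{j-1}(q_j)$. This is trivial for $j=1$, and it follows from (5) for $j\ge2$. Hence $\sigma_j\in[j-1,j)$ for every minimizer. Therefore $b=\min_jb_j$, and the contact points are exactly the $\sigma_j$ with $b_j=b$.

If $s^*$ is a contact point, Lemma 6 finishes the proof. Otherwise there is $j\ge1$ with
$$b_j=b_{j+1}=b,\qquad\sigma_j<s^*<\sigma_{j+1}.$$

*Step 3: a bound on the right contact point.* Put $Y=q_{j+1}-q_j$ and $H(y)=F_j(q_j+y)-u$. By (5), the mean of $H$ on $[0,Y]$ is $v-u$. By (4), $H(Y)=f_{j+1}(q_{j+1})$.

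We have $H(0)=0$, and $H'(y)/y^{j-1}$ is proportional to the decreasing function $(1+q_j/y)^{j-1}\mathrm e^{-y}$. Thus $H(y)/y^j$ is decreasing, and $H(y)\ge(y/Y)^jH(Y)$ on $[0,Y]$. Averaging gives $v-u\ge H(Y)/(j+1)$, that is,
$$\sigma_{j+1}\le j+1-\frac1{j+1}.\tag{6}$$

*Step 4: the case $j\ge2$.* Both contact points lie in $\mathcal G$:

- If $j=2$, then $\sigma_3\in[2,\frac83]$ by (6). This forces $s^*=\frac43$, so $\sigma_2\in[1,\frac43)$.
- If $j=3$, then $\sigma_4\in[3,4)$. This forces $s^*\le\frac83$, so $\sigma_3\in[2,\frac83)$.
- If $j\ge4$, both points are at least $3$.

By Lemma 6, $us+b\ge\frac43\Lambda_{3s/4}(v)$ at both points. The right side is convex in $s$ by Lemma 4(i), so the inequality also holds at $s^*$.

*Step 5: the case $j=1$.* Now $s^*<2$, so $t=1$. Put $q=q_1$. The equations $F_1(q)=F_2(q+Y)=u$ give
$$1-u=\mathrm e^{-q},\qquad q=\mathrm e^Y-1-Y.$$
By (5), $v$ is the mean of $F_1$ on $[q,q+Y]$. Hence
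$$1-v=\frac{\mathrm e^{-q}}{1+x},\qquad\text{where }x=\frac Y{1-\mathrm e^{-Y}}-1\ge0.$$
We also have $b=b_1=-(1-v)q$ and $\Lambda_1(v)=v+(1-v)\ln(1-v)$. Substituting,
$$\tfrac43u+b-\tfrac43\Lambda_1(v)=\tfrac43(1-v)\Big(\frac q4-x+\ln(1+x)\Big).$$
The inequality $z\coth z\le1+z^2/3$ at $z=Y/2$ gives $x\le Y/2+Y^2/12$. Therefore
$$x-\ln(1+x)\le\frac{x^2}2\le\frac14\Big(\frac{Y^2}2+\frac{Y^3}6+\frac{Y^4}{72}\Big)\le\frac q4.\qquad∎$$

**Proof of Theorem 2.** For each integer $t\ge1$, Lemma 5 and Proposition 1 give some $v$ such that
$$\mathbf E(T-\tfrac43t)_+\le\tfrac43\big(v\lambda p-\Lambda_t(v)\big)\le\tfrac43\psi_t(\lambda p)=\mathbf E(\tfrac43\Pi_{\lambda p}-\tfrac43t)_+.$$
The function $s\mapsto\mathbf E(T-s)_+$ is convex, while $s\mapsto\mathbf E(\frac43\Pi_{\lambda p}-s)_+$ is affine between consecutive multiples of $\frac43$. The two agree for $s\le0$. So the inequality holds at every threshold, and Lemma 2 gives $T\preceq\frac43\Pi_{\lambda p}$. Divide by $N$. ∎

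## C. Proof of the Shifted Binomial Comparison

Let $Z$ be standard normal, and put $T^*=\sum_l\alpha_lB_{K_l,p_l}(Z)$. Every summand is nondecreasing in $Z$, so their expected shortfalls add. By Lemmas 1 and 2,
$$\mathrm{ES}_u(T)\le\sum_l\alpha_l\mathrm{ES}_u(T_l)\le\mathrm{ES}_u(T^*).$$
The means agree, so $T\preceq T^*$.

For $Z\ge0$, put $y_l=y_{p_l}(Z^2/2K_l)$. Joint convexity of $\mathrm{kl}$ and (1) give
$$N\,\mathrm{kl}\Big(\sum_l\frac{\alpha_lK_l}Ny_l,\ p\Big)\le\sum_l\alpha_lK_l\,\mathrm{kl}(y_l,p_l)\le\frac{Z^2}2.$$
Applying Lemma 3 to each class, we obtain
$$\frac{T^*}N\le y_p\Big(\frac{Z^2}{2N}\Big)+\frac1N\qquad\text{when }Z\ge0.\tag{7}$$

**Proof of Theorem 3.** Realize $B_M$ as $B_{M,p}(Z)$. Since $M\le N$, inequality (7) and Lemma 3 give $T^*/N\le(B_M+2)/M$ when $Z\ge0$. For $u\le\frac12$, averaging over $\{Z>\Phi^{-1}(1-u)\}$ yields
$$\mathrm{ES}_u(r)\le\mathrm{ES}_u(B_M/M)+2/M.\tag{8}$$

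For $u>\frac12$, use the identity
$$u\,\mathrm{ES}_u(X)=\mathbf EX-(1-u)+(1-u)\,\mathrm{ES}_{1-u}(1-X).$$
Apply (8) at level $1-u$ to the variables $1-\xi_k$. This gives (8) at level $u$, with the smaller error $2(1-u)/(uM)$.

Lemma 2 now proves the claim for nondecreasing $g$. Replacing $\xi_k$ by $1-\xi_k$ proves it for nonincreasing $g$. ∎

Inequality (8) with $u=\delta$ also proves the upper bound in Corollary 1.

## D. Proof of the Binomial Comparison

**Proof of Theorem 1.** We find a constant $c_1>0$ and an integer $M_0$ such that (2) holds whenever $M_0\le M\le\frac34N-c_1$. This suffices, with $c_0=c_1+M_0$: apply the result to $M+M_0$ coins and then decrease the number of coins.

Put $\mu=Mp$ and $\sigma^2=Mp(1-p)$. By the interpolation argument used for Theorem 2, it is enough to show
$$\mathbf E(Mr-t)_+\le\mathbf E(B_M-t)_+\qquad(t=1,\dots,M-1).\tag{9}$$
The two variables have equal means. So (9) is equivalent to the same inequality for $1-\xi_k$ at threshold $M-t$. We use this symmetry below, and choose absolute constants $A_0$ and $A_1$ in that order.

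**Case 1: $|t-\mu|\ge A_0$.** By symmetry, assume $t\ge\mu+A_0$. Let $\mathcal J(y)=M\,\mathrm{kl}(y/M,p)$. For $0\le\Delta\le M-\mu$, Taylor's formula gives
$$\mathcal J(\mu+\Delta)=\Delta^2\Big[\frac{h(\Delta/\mu)}\mu+\frac{h(-\Delta/(M-\mu))}{M-\mu}\Big],\qquad h(w)=\int_0^1\frac{1-y}{1+wy}\,\mathrm dy.$$
The function $h$ is decreasing. On $[-1,0]$ it is uniformly continuous and at least $\frac12$. Replacing $\Delta$ by $\Delta-2$ increases the first term in the bracket, and moves the argument of the second by at most $2/\Delta$. So there is an absolute $A_0\ge2$ such that
$$\mathcal J(k)\le\tfrac43\mathcal J(k-2)\qquad\text{for }\mu+A_0\le k\le M.$$

Use the coupling of Appendix C, and suppose that $k:=\lceil MT^*/N\rceil>t$. For $Z\le0$, monotonicity and (7) give $MT^*/N\le\mu+1$. Hence $Z>0$, and (7) gives $M\,y_p(Z^2/2N)>k-2>\mu$. It follows that
$$\frac{Z^2}2>\frac NM\mathcal J(k-2)\ge\frac43\mathcal J(k-2)\ge\mathcal J(k).$$
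By Lemma 3, $B_M\ge k$. We have shown that $(MT^*/N-t)_+\le(B_M-t)_+$ pointwise. Since $T\preceq T^*$, inequality (9) follows.

**Case 2: $|t-\mu|<A_0$ and $\sigma^2\ge A_1$.** A binomial law is within Wasserstein-1 distance one of the normal law with the same mean and variance (Goldstein, 2010). Therefore
$$\mathbf E(B_M-t)_+\ge\frac\sigma{\sqrt{2\pi}}-1-A_0.$$
For $M\ge12$, the integer $M'=\lfloor4M/3\rfloor$ satisfies $\frac54M\le M'\le N$. Theorem 3 with $M'$ coins gives
$$\mathbf E(Mr-t)_+\le\frac M{M'}\mathbf E(B_{M'}-M'p)_++2+A_0\le\sqrt{\frac45}\,\frac\sigma{\sqrt{2\pi}}+3+A_0.$$
So (9) holds once $A_1$ is large enough.

**Case 3: $|t-\mu|<A_0$ and $\sigma^2<A_1$.** By symmetry, assume $p\le\frac12$. Then $\mu$ and $t$ are at most $A:=2A_1+A_0$. We first record two estimates that hold uniformly for $0<\mu\le A$ and integers $1\le t\le A$.

For the first, define $\tilde\psi_t(\mu)=\max_{v\in[0,1]}\{v\mu-(2-v)\Lambda_t(v)\}$. This function is continuous. It is strictly smaller than $\psi_t(\mu)$, because the unique maximizer of $v\mu-\Lambda_t(v)$ lies in $(0,1)$. As $\mu\to0$, the maximizers defining $\tilde\psi_t$ tend to zero, so eventually
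$$\tilde\psi_t(\mu)\le\tfrac32\psi_t(\tfrac23\mu)\sim(\tfrac23)^t\psi_t(\mu).$$
By compactness, there is an absolute $c_2>0$ with
$$\tilde\psi_t(\mu)\le(1-c_2)\psi_t(\mu).\tag{10}$$

For the second, regard $\mathbf E(B_M-t)_+$ and $\psi_t(\mu)$ as functions of $\mu$. Both vanish at zero together with their first derivatives. Their second derivatives are $\frac{M-1}M\mathbf P(B_{M-2}=t-1)$ and $\mathbf P(\Pi_\mu=t-1)$. For $M\ge2A$, the ratio of these is
$$\mathrm e^\mu\Big(1-\frac\mu M\Big)^{M-1-t}\prod_{i=1}^t\Big(1-\frac iM\Big)\ge1-\frac{c_3}M,$$
with an absolute $c_3>0$. Integrating twice gives
$$\mathbf E(B_M-t)_+\ge(1-c_3/M)\,\psi_t(\mu).\tag{11}$$

Now choose $c_1=2Ac_3/c_2$ and an integer $M_0\ge\max\{12,2A,2c_1\}$. Put $\eta=c_1/(2AM)\le1$, $s=tN/M$ and $s^*=\frac43t$. Since $\frac34N\ge M+c_1$,
$$\frac1{s^*}-\frac1s=\frac1t\Big(\frac34-\frac MN\Big)\ge\frac3{4A}\cdot\frac{c_1}{M+c_1}\ge\eta.$$

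Take the level $v$ given by Lemma 5 at $s$, and let $w=1-v$. The function $\bar L_v$ is convex and vanishes at $w<s^*<s$. With Proposition 1, this gives
$$\frac ts\bar L_v(s)\ge\frac ts\cdot\frac{s-w}{s^*-w}\,\bar L_v(s^*)\ge\frac{1-w/s}{1-w/s^*}\,\Lambda_t(v)\ge(1+\eta w)\Lambda_t(v).$$
Since $Mr-t=\frac ts(T-s)$, Lemma 5 and (10) yield
$$\mathbf E(Mr-t)_+\le v\mu-(1+\eta w)\Lambda_t(v)\le(1-\eta)\psi_t(\mu)+\eta\tilde\psi_t(\mu)\le(1-c_2\eta)\psi_t(\mu).$$
Finally, $c_2\eta=c_3/M$, so (11) proves (9). ∎

## E. Proofs of the PAC-Bayesian Bounds

**Proof of Theorem 4.** Let $X_f=\mathrm e^{\mathcal D(r(f),R(f))}$ and $X=\mathbf E_{f\sim\pi}X_f$. Jensen's inequality and the change-of-measure inequality give, for all $\rho$,
$$\mathcal D(\rho(r),\rho(R))\le\mathcal K(\rho,\pi)+\ln X.$$
With probability at least $1-\delta$, we have $X\le\mathrm{ES}_\delta(X)\le\sup_f\mathrm{ES}_\delta(X_f)$.

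Fix $f$ and put $p=R(f)$. For every $s$, the function $x\mapsto(\mathrm e^{\mathcal D(x,p)}-s)_+$ is convex and nonincreasing. Theorem 3 and Lemma 2 therefore give
$$\mathrm{ES}_\delta(X_f)\le\mathrm{ES}_\delta\big(\mathrm e^{\mathcal D((B_M-2)/M,\,p)}\big).$$
For the last assertion, use Theorem 1 in place of Theorem 3. ∎

**Proof of Theorem 5.** Put $\gamma=1-1/C$. We first show that, with probability at least $1-\delta$, for all $\rho$,
$$\gamma\rho(R)\le-\ln(1-\gamma\rho(R))\le\rho(r)\ln C+\frac{\mathcal K(\rho,\pi)+\Psi_M(C,\delta)}M.\tag{12}$$
For the second entry of $\Psi_M$, apply Theorem 4 with $\mathcal D(x,p)=-Mx\ln C-M\ln(1-\gamma p)$. For the first entry, Hölder's inequality, Lemma 1 and concavity of the logarithm give
$$\mathbf EC^{-T}\le\prod_l(1-\gamma p_l)^{\alpha_lK_l}\le(1-\gamma p)^N.$$
Markov's inequality and change of measure then give (12), even with $N$ in the denominator. Which entry is smaller does not depend on the data, so no union bound is needed.

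Let $\widetilde{er}(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\frac1n\sum_ier(Q_i,D_i)$. We apply (12) twice, each time with failure probability $\delta/2$.

At the environment level, take $f=P$, $\pi=\mathcal P$, $\rho=\mathcal Q$ and the variables $er(Q(S_i,P),D_i)$. Then $\rho(R)=er(\mathcal Q)$ and $\rho(r)=\widetilde{er}(\mathcal Q)$.

At the task level, condition on the tasks and take $f=(P,h_1,\dots,h_n)$. The variables are the losses of $h_i$ on $z_{ij}$. Under $\pi$, draw $P\sim\mathcal P$ and then independent $h_i\sim P$. Under $\rho$, draw $P\sim\mathcal Q$ and then independent $h_i\sim Q_i$. Then $\rho(R)=\widetilde{er}(\mathcal Q)$ and $\rho(r)=\widehat{er}(\mathcal Q)$, and the chain rule gives
$$\mathcal K(\rho,\pi)=\mathcal K(\mathcal Q,\mathcal P)+\mathbf E_{P\sim\mathcal Q}\sum_i\mathcal K(Q_i,P).$$
Substitute the task-level inequality into the environment-level one and take a union bound. ∎
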